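# Beyond Coherence: Near-Optimal Synthetic-to-Real Bounds for Spatial Distillation via Pool Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free knowledge distillation trains a student on synthetic images and evaluates it on real ones. For linear-readout students, He et al. [1] bound the real-data risk when logit matching is combined with cosine alignment of attribution maps. Their bound needs each teacher map to have a substantial spatial mean, and it carries error floors that can persist at zero training loss. We replace this map-by-map condition with a *rigidity* form of the whole synthetic pool. The resulting bound holds for arbitrary teachers and contains no coherence level, readout gap or probability floor. It is also near-optimal instance by instance. Around any regular reference student, and at every loss level above a constant multiple of that student's loss, it determines the worst real-data logit error up to a logarithmic factor and a factor quadratic in two norm ratios. On an explicit family, it improves the cube-root dependence of [1] on the training loss to a linear one. It also gives a linear rate on Gaussian perturbations of arbitrary pools.

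## 1. Introduction

Knowledge distillation fits a student to the softened predictions of a teacher [2]. When the training data are unavailable, the fit is made on a synthetic pool, which may miss feature directions that matter on real images. Spatial Semantic Distillation (SSD) [1] supplies more information per image by aligning the class attribution maps of the two networks through a cosine loss.

A cosine determines a map only up to scale. The synthetic-to-real risk bound of [1, Sec. B.3] recovers each missing scale from the corresponding logit. This divides by the *coherence* of the map, its absolute cosine with the constant map. Maps of low coherence are charged their largest possible error.

However, all maps of a class come from one weight vector, so their scales usually cannot vary independently. This raises the question: *which property of the pool determines how well SSD transfers?*

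We show that the answer is one quadratic form on the space of heads. It measures how much a change of head moves the predictions or rotates the maps. The paper makes three contributions.

- We strengthen the theorem of [1] under its own hypotheses, replacing coherence by a spectral gap that is never worse (Proposition 3.1).
- We prove an oracle inequality under fewer hypotheses, with a nearly matching lower bound that allows any teacher, pool and real distribution (Theorem 4.1).
- We show that the gain can be a change of exponent or the removal of a constant floor (Proposition 5.1), and we bound the new constant explicitly for perturbed pools (Theorem 5.2).

## 2. Related Work

### 2.1. Distillation with Spatial Evidence

CAT-KD [3] transfers class activation maps. Parchami-Araghi et al. [4] add a cosine loss on explanations to the KL loss, and observe gains with little data and under distribution shift. Pukdee et al. [5] study learning with explanation constraints. The closest result, and the only earlier risk bound we know for the SSD objective, is that of He et al. [1]. We adopt their model.

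### 2.2. Rigidity and Quadratic Comparison

Removing unknown scales by orthogonal projection is standard in parallel rigidity [6, 7]. Self-calibration likewise ties unknown gains together through a shared signal [8]. Nielsen et al. [9] and Karim et al. [10] bound logit distance by KL divergence under a probability floor. We instead weight logit errors by the teacher's probabilities, in the spirit of self-concordant analysis [11, 12].

The relaxation and rounding in our lower bound follow Nemirovski, Roos and Terlaky [13]. Juditsky and Nemirovski [14] use that technique to prove near-optimality in linear inverse problems. Our contribution is the two-sided reduction of the non-convex, possibly misspecified SSD objective to such a quadratic problem, together with its consequences.

## 3. Revisiting the Coherence Bound

### 3.1. The Role of Coherence

**Setup.** Let $Q$ be uniform on a pool of $n$ images and let $P$ be the real law. There are $C\ge2$ classes and $N\ge2$ patches. For a map $u\in\mathbb R^N$, write $\|u\|^2=\frac1N\sum_i u_i^2$ and $\bar u=\frac1N\sum_i u_i$, so that $|\bar u|\le\|u\|$. Euclidean norms are written $|\cdot|$, and $\Pi=I-\frac1C\mathbf 1\mathbf 1^\top$.

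The representation $\psi(x)\in\mathbb R^{N\times D}$, with row mean $\bar\psi(x)$, and the bias $b$ are fixed. A head $W\in\mathbb R^{D\times C}$ with columns $w_c$ has maps $M^W_c=\psi w_c$ and logits $z^W=W^\top\bar\psi+b$. The teacher has arbitrary maps $M_c^{\mathcal T}$ and logits $z^{\mathcal T}$. We assume that $\bar\psi$ and $z^{\mathcal T}$ are square-integrable under $P$.

Fix $T,\lambda>0$ and let $p=\operatorname{Softmax}(z^{\mathcal T}/T)$. Define
$$
\ell(W)=T^2\,\mathrm{KL}\big(p\,\|\operatorname{Softmax}(z^W/T)\big),\qquad g_c(W)=1-\cos(M_c^{\mathcal T},M_c^W),
$$
where a cosine involving a zero map is $0$. Put $\mathcal R_Q=\mathbb E_Q\ell$, $\mathcal R_P=\mathbb E_P\ell$ and $\mathcal L=\mathbb E_Q\frac1C\sum_cg_c$. The training objective, the real logit error and its associated seminorm are
$$
J=\mathcal R_Q+\lambda\mathcal L,\qquad \mathcal E(W)=\mathbb E_P|\Pi(z^W-z^{\mathcal T})|^2,\qquad \|\Delta\|_P^2=\mathbb E_P|\Pi\Delta^\top\bar\psi|^2 .
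$$

The Hessian of $\ell$ in the logits is the covariance form of the student's softmax, so Taylor's formula gives $\ell\le\frac14|\Pi(z^W-z^{\mathcal T})|^2$. In particular, $\mathcal R_P\le\mathcal E/4$. If both centered logit vectors have entries in $[-B_z,B_z]$, the same formula gives
$$
\tfrac{p_{\min}}2|\Pi(z^W-z^{\mathcal T})|^2\le\ell(W)\le\tfrac{p_{\max}}2|\Pi(z^W-z^{\mathcal T})|^2,\tag{1}
$$
with $p_{\min}=(1+(C-1)e^{2B_z/T})^{-1}$ and $p_{\max}=e^{2B_z/T}/C$.

Let $\Gamma_c(x)$ be the orthogonal projector onto $M_c^{\mathcal T}(x)^\perp$. Since $\sin^2\theta\le2(1-\cos\theta)$,
$$
\|\Gamma_cM_c^W\|^2\le2\|M_c^W\|^2g_c(W).\tag{2}
$$
This also holds when either map is zero.

**The existing bound.** Let $\kappa_{\rm patch}$ be the least $\kappa$ such that $\mathbb E_P(\bar\psi^\top w)^2\le\kappa\,\mathbb E_Q\|\psi w\|^2$ for all $w$. He et al. assume $\kappa_{\rm patch}<\infty$, $\|M_c^W\|\le B_{\mathcal S}$, $\|M_c^{\mathcal T}\|\le B_{\mathcal T}$ and the logit bound $B_z$.

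Fix a reference head $W^\star$, a scale $s>0$ and a level $\eta_0\in(0,1]$. Let $q_{\rm incoh}$ be the fraction of the $nC$ teacher maps whose coherence $\eta(u)=|\cos(u,\mathbf 1)|$ is below $\eta_0$. The readout gap and the map approximation error are
$$
\rho=\bar M^W-s\bar M^{\mathcal T}-\Pi(z^W-z^{\mathcal T}),\qquad \varepsilon_Q^2=\mathbb E_Q\sum_c\|M_c^{W^\star}-sM_c^{\mathcal T}\|^2 .
$$
Their theorem states that
$$
\begin{aligned}
\mathcal R_P(W)\le\kappa_{\rm patch}\Big[&\tfrac{8}{\eta_0^2p_{\min}}\mathcal R_Q+2C\big(1+\tfrac2{\eta_0^2}\big)B_{\mathcal S}^2\mathcal L+\tfrac4{\eta_0^2}\mathbb E_Q|\rho|^2\\
&+C(B_{\mathcal S}+sB_{\mathcal T})^2q_{\rm incoh}+\varepsilon_Q^2\Big]+\tfrac12\mathcal E(W^\star).
\end{aligned}\tag{3}
$$

### 3.2. Why Is Coherence Pessimistic?

Coherence guards against arbitrary errors in the maps, but only errors that a head can produce matter. Let $\mathcal I$ be a set of image–class pairs. Call $\gamma>0$ a *gap* for $\mathcal I$ if every $E=\psi W-sM^{\mathcal T}$, with $W\in\mathbb R^{D\times C}$ and $s\in\mathbb R$, satisfies
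$$
\gamma\,\mathbb E_Q\sum_{c:(x,c)\notin\mathcal I}\|E_c\|^2\le\mathbb E_Q\sum_c\big(\bar E_c^2+\|\Gamma_cE_c\|^2\big).
$$
The largest gap is a generalized eigenvalue, computable from the pool alone.

**Proposition 3.1 (a spectral gap replaces coherence).** *Under the hypotheses of (3), every $\mathcal I$ with gap $\gamma$ gives*
$$
\begin{aligned}
\mathcal R_P(W)\le\kappa_{\rm patch}\Big[&\tfrac1\gamma\Big(\tfrac4{p_{\min}}\mathcal R_Q+2CB_{\mathcal S}^2\mathcal L+2\mathbb E_Q|\rho|^2\Big)\\
&+(B_{\mathcal S}+sB_{\mathcal T})^2\tfrac{|\mathcal I|}n+\varepsilon_Q^2\Big]+\tfrac12\mathcal E(W^\star).
\end{aligned}
$$
*The set of pairs with coherence below $\eta_0$ has gap $\eta_0^2/2$, so this bound implies (3).*

*Proof.* Take $E=M^W-sM^{\mathcal T}$. By (1), $|\bar E|^2\le4\ell/p_{\min}+2|\rho|^2$. By (2), $\|\Gamma_cE_c\|^2\le2B_{\mathcal S}^2g_c$. On $\mathcal I$, use $\|E_c\|\le B_{\mathcal S}+sB_{\mathcal T}$. The bracket is therefore at least
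$$
\mathbb E_Q\sum_c\|E_c\|^2+\varepsilon_Q^2\ \ge\ \tfrac12\mathbb E_Q\sum_c\|\psi(w_c-w_c^\star)\|^2 .
$$
The bound follows from $\mathcal R_P(W)\le\frac12\|W-W^\star\|_P^2+\frac12\mathcal E(W^\star)$.

For the last claim, let $u$ be a unit map of coherence $\eta$, and write any map as $e=au+v$ with $v\perp u$. Then $\eta|a|\le|\bar e|+\sqrt{1-\eta^2}\,\|v\|$. Squaring and adding $\eta^2\|v\|^2$ gives $\eta^2\|e\|^2\le2(\bar e^2+\|v\|^2)$. $\square$

This argument still reconstructs every map, which is more than prediction requires. Avoiding that step removes $\rho$, $\varepsilon_Q$ and $p_{\min}$.

## 4. Synthetic-to-Real Transfer via Pool Rigidity

### 4.1. Overview of the Bound

**Students.** Heads lie in a linear space $\mathcal W\subseteq\mathbb R^{D\times C}$, which may be the whole space. Choose envelopes $B_c(x)>0$ on the pool, and put $r=\max_{x,c}B_c(x)/T$. Let $q_1,\dots,q_m$ be positive semidefinite quadratic forms on $\mathcal W$ that include the $nC$ forms
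$$
W\mapsto\|\psi(x)w_c\|^2/B_c(x)^2 .
$$
Further forms, such as a weight-norm constraint, are optional. A head $W\in\mathcal W$ is *admissible* if $q_j(W)\le1$ for all $j$. Taking $B_c\equiv B_{\mathcal S}$ covers every student in (3).

For the lower bound, call $W^\star\in\mathcal W$ *$\beta$-regular*, with $\beta\ge2$, if $q_j(W^\star)\le\frac14$ for all $j$ and $\|M_c^{W^\star}(x)\|\ge B_c(x)/\beta$ on the pool. With only the map constraints, every head with nonzero maps is $2$-regular for the envelopes $B_c=2\|M_c^{W^\star}\|$.

**Rigidity and shift factors.** Define the *rigidity form*
$$
H(\Delta)=\mathbb E_Q\Bigg[\frac{\operatorname{Var}_p(\Delta^\top\bar\psi)}{8+4r}+\frac{\lambda}{4C}\sum_c\frac{\|\Gamma_c\psi\Delta_c\|^2}{B_c^2}\Bigg],
$$
where $\operatorname{Var}_p(d)$ is the variance of $d_c$ for $c\sim p$. For $\tau\in\mathbb R_{\ge0}^m$, let $\kappa_\tau$ be the least constant such that
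$$
\|\Delta\|_P^2\le\kappa_\tau\Big(H(\Delta)+\sum_j\tau_jq_j(\Delta)\Big)\quad\text{for all }\Delta\in\mathcal W,
$$
with $\kappa_\tau=\infty$ if there is none. For $\varepsilon>0$, set
$$
\begin{aligned}
U(\varepsilon)&=\inf_{\tau\ge0}\kappa_\tau(\varepsilon+4|\tau|_1),\\
\mathcal V_\varepsilon&=\{W\text{ admissible}:J(W)\le\varepsilon\},\\
\mathcal K_\varepsilon&=\{\Delta\in\mathcal W:H(\Delta)\le\varepsilon,\ \max_jq_j(\Delta)\le1\}.
\end{aligned}
$$

**Theorem 4.1 (near-optimal synthetic-to-real bound).** *The following hold for every teacher, pool and real law.*

*(i) For all admissible $W,W^\star$ and all $\tau$ with $\kappa_\tau<\infty$,*
$$
2\sqrt{\mathcal R_P(W)}\le\sqrt{\mathcal E(W)}\le\sqrt{\mathcal E(W^\star)}+\sqrt{\kappa_\tau\big(J(W)+J(W^\star)+4|\tau|_1\big)} .
$$

*(ii) If $W^\star$ is $\beta$-regular and $\varepsilon\ge32J(W^\star)$, then*
$$
W^\star+\tfrac1{8(\beta+r)}\mathcal K_\varepsilon\ \subseteq\ \mathcal V_\varepsilon\ \subseteq\ W^\star+2\mathcal K_\varepsilon .
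$$

*(iii) Under the hypotheses of (ii), with $\Lambda=2^{12}(\beta+r)^2\log(32m)$,*
$$
\mathcal E(W^\star)+\frac{U(\varepsilon)}\Lambda\ \le\ \sup_{W\in\mathcal V_\varepsilon}\mathcal E(W)\ \le\ 2\mathcal E(W^\star)+3U(\varepsilon).
$$

### 4.2. Comparing the Objective with the Rigidity Form

**Lemma 4.2 (the objective controls the form).** *Any two admissible heads satisfy $H(W-W')\le J(W)+J(W')$.*

*Proof.* Fix a pool image. By (2),
$$
\|\Gamma_c\psi(w_c-w'_c)\|^2\le4B_c^2\big(g_c(W)+g_c(W')\big).\tag{4}
$$

The function $f(t)=t^2/(2+t)$ is increasing and convex on $[0,\infty)$, and $e^v-1-v\ge f(|v|)$ for all real $v$. For $v\ge0$ this is immediate. For $v=-t$ it reads $(2+t)e^{-t}+t-2\ge0$, whose left side vanishes at $0$ and has derivative $1-(1+t)e^{-t}\ge0$.

Let $\pi,\pi'$ be the two students' softmax vectors at temperature $T$. Put $v=\log(\pi/p)$ and $v'=\log(\pi'/p)$. Then
$$
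\ell(W)/T^2=\mathbb E_p(e^v-1-v)\ge\mathbb E_pf(|v|),
$$
and likewise for $W'$.

Let $d=z^W-z^{W'}$ and, for classes $c,k$, let $y=|d_c-d_k|/T$. Admissibility gives $y\le4r$. Since $d/T$ and $v-v'$ differ by a constant vector, we also have $y\le|v_c|+|v_k|+|v'_c|+|v'_k|$. Monotonicity and convexity of $f$ yield
$$
\frac{y^2}{8+4r}\le\frac{y^2}{8+y}=4f(y/4)\le f(|v_c|)+f(|v_k|)+f(|v'_c|)+f(|v'_k|).
$$
Averaging over independent $c,k\sim p$ gives $\operatorname{Var}_p(d)/(8+4r)\le\ell(W)+\ell(W')$. Combine this with (4) and average over $Q$. $\square$

**Lemma 4.3 (the form controls the objective).** *If $W^\star$ is $\beta$-regular and $\max_jq_j(\Delta)\le\frac1{4(\beta+r)^2}$, then*
$$
J(W^\star+\Delta)\le16J(W^\star)+32(\beta+r)^2H(\Delta).
$$

*Proof.* **Step 1: the cosine loss.** Fix an image and a class. Write $v^\star=\psi w_c^\star$, $\delta=\psi\Delta_c$ and $v=v^\star+\delta$. The hypotheses give $\|\delta\|\le\|v^\star\|/2$.

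If $g_c(W^\star)\ge\frac12$, then $g_c(W^\star+\Delta)\le2\le4g_c(W^\star)$. Otherwise $v$ has positive inner product with the teacher map, and $\|v\|\ge\|v^\star\|/2$. For acute angles $1-\cos\theta\le\sin^2\theta$, so (2) gives
$$
g_c(W^\star+\Delta)\le\frac{\|\Gamma_cv\|^2}{\|v\|^2}\le\frac{8\|\Gamma_cv^\star\|^2+8\|\Gamma_c\delta\|^2}{\|v^\star\|^2}\le16g_c(W^\star)+\frac{8\beta^2\|\Gamma_c\delta\|^2}{B_c^2}.
$$
The final bound holds in both cases.

**Step 2: the KL loss.** Let $d=\Delta^\top\bar\psi$ and $h=(d-\mathbb E_pd)/T$. Since $|d_c|\le T/2$, we have $|h_c|\le1$. Let $\pi$ be the softmax vector of $W^\star$ and put $\phi=e^h-1$. Then
$$
\frac{\ell(W^\star+\Delta)-\ell(W^\star)}{T^2}=\log\mathbb E_\pi e^h\le\mathbb E_\pi\phi .
$$
Put $a=\sqrt\pi-\sqrt p$. The Hellinger inequality gives $|a|^2\le\mathrm{KL}(p\|\pi)$. Expanding $\pi=p+2a\sqrt p+a^2$ gives
$$
\mathbb E_\pi\phi\le\mathbb E_p\phi+\big(|a|^2+\mathbb E_p\phi^2\big)+(e-1)|a|^2 .
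$$
For $|h|\le1$ we have $\phi\le h+(e-2)h^2$ and $|\phi|\le(e-1)|h|$. Both $1+e$ and $e-2+(e-1)^2$ are below $4$. Hence
$$
\ell(W^\star+\Delta)\le4\ell(W^\star)+4\operatorname{Var}_p(d).
$$

Average the two steps. The resulting coefficients on the two parts of $H$ are $4(8+4r)$ and $32\beta^2$, each at most $32(\beta+r)^2$. $\square$

### 4.3. Proof of Theorem 4.1

**Step 1: upper bounds.** For $\Delta=W-W^\star$ we have $q_j(\Delta)\le4$, and Lemma 4.2 gives $H(\Delta)\le J(W)+J(W^\star)$. Part (i) follows from $\sqrt{\mathcal E(W)}\le\sqrt{\mathcal E(W^\star)}+\|\Delta\|_P$. When $J(W)\le\varepsilon$ and $J(W^\star)\le\varepsilon/32$, the same estimates give $\Delta\in2\mathcal K_\varepsilon$ and the upper bound in (iii).

**Step 2: the inner inclusion.** Let $\Delta\in\mathcal K_\varepsilon$ and $t=1/(8(\beta+r))$. The head $W^\star+t\Delta$ is admissible because $\sqrt{q_j(W^\star+t\Delta)}\le\frac12+t$. Lemma 4.3 bounds its objective by $\varepsilon/2+\varepsilon/2$. This proves (ii).

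**Step 3: duality.** Identify quadratic forms on $\mathcal W$ with matrices, and let $A$ represent $\|\cdot\|_P^2$. Consider
$$
S=\sup\{\operatorname{tr}(AX):X\succeq0,\ \operatorname{tr}(HX)\le\varepsilon,\ \operatorname{tr}(q_jX)\le4\text{ for all }j\}.\tag{5}
$$
We claim $U(\varepsilon)\le S$, and may assume $S<\infty$. A small multiple of the identity is strictly feasible. Semidefinite duality therefore provides $\alpha\ge0$ and $\mu\in\mathbb R^m_{\ge0}$ with
$$
A\preceq\alpha H+\sum_j\mu_jq_j,\qquad \alpha\varepsilon+4|\mu|_1=S .
$$
For $\alpha'>\alpha$, the choice $\tau=\mu/\alpha'$ has $\kappa_\tau\le\alpha'$. Letting $\alpha'\downarrow\alpha$ proves the claim. Weak duality gives the reverse inequality, so $U(\varepsilon)=S$.

**Step 4: rounding.** Take a feasible $X$ with $a=\operatorname{tr}(AX)>0$. Draw $\Delta\sim\mathcal N(0,X)$ and put $L=\log(32m)$.

A positive semidefinite quadratic form $Z$ in $\Delta$ is a nonnegative combination of independent $\chi^2_1$ variables. Thus $\mathbb EZ^2\le3(\mathbb EZ)^2$. If $\mathbb EZ\le4$, convexity also gives $\mathbb Ee^{Z/16}\le\sqrt2$. The Paley–Zygmund and Markov inequalities yield
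$$
\Pr\big(\|\Delta\|_P^2\ge\tfrac a4\big)\ge\tfrac3{16},\qquad \Pr\big(H(\Delta)>8\varepsilon\big)\le\tfrac18,\qquad \Pr\big(\max_jq_j(\Delta)>16L\big)\le\tfrac{\sqrt2}{32}.
$$
Since $\frac18+\frac{\sqrt2}{32}<\frac3{16}$, some outcome lies in the first event and in neither of the others. Dividing it by $4\sqrt L$ gives $\Delta'\in\mathcal K_\varepsilon$ with $\|\Delta'\|_P^2\ge a/(64L)$.

By Step 2, both heads $W^\star\pm t\Delta'$ lie in $\mathcal V_\varepsilon$. By the parallelogram identity, the average of their real errors is
$$
\mathcal E(W^\star)+t^2\|\Delta'\|_P^2\ge\mathcal E(W^\star)+a/\Lambda .
$$
Take the supremum over $X$. If $S=0$, use $W^\star$ itself. $\square$

**Reading Theorem 4.1.** Taking $\tau=0$ gives
$$
\mathcal R_P(W)\le\tfrac12\kappa_0\big(J(W)+J(W^\star)\big)+\tfrac12\mathcal E(W^\star).
$$
The reference pays only its own training loss and its real logit error. Multiplying each teacher map by its own positive factor changes neither the objective nor this bound, although it can make the floors in (3) positive. Nonzero $\tau$ handles directions that the pool constrains weakly, and (5) computes the best resulting value.

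By (iii), any valid bound on $\mathcal E$ in terms of the loss level is at least ours divided by $3\Lambda$, even if it is tailored to the instance. Suppose also that the logit bound $B_z$ holds under $P$ for the teacher and all admissible students. Then (1) transfers this optimality to $\mathcal R_P$, at the extra factor $p_{\max}/p_{\min}\le e^{4B_z/T}$. That factor is an absolute constant when $T\ge B_z$.

### 4.4. Removing the Student Norm Bound

At small loss, admissibility need not be assumed.

**Corollary 4.4 (unrestricted heads).** *Let $W^\star\in\mathcal W$ have nonzero maps on the pool. Use only the map constraints, with $B_c=2\|M_c^{W^\star}\|$, and put*
$$
\varepsilon_0=\inf\{H(\Delta):\Delta\in\mathcal W,\ \max_jq_j(\Delta)=\tfrac14\}.
$$
*Then Theorem 4.1(i) holds for every $W\in\mathcal W$ with $2J(W)+3J(W^\star)<\varepsilon_0$.*

*Proof.* Let $\Delta=W-W^\star$ and $W_t=W^\star+t\Delta$ for $t\in[0,1]$. Fix an image and a class. If both endpoint cosines are positive, convexity of circular cones gives $g_c(W_t)\le\max\{g_c(W),g_c(W^\star)\}$. Otherwise one endpoint loss is at least $1$, while $g_c(W_t)\le2$. Since $\ell$ is convex, it follows that $J(W_t)\le2J(W)+2J(W^\star)$.

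If $W$ were not admissible, then $\max_jq_j(\Delta)>\frac14$. Choose $t$ with $\max_jq_j(t\Delta)=\frac14$. Then $W_t$ is admissible, and Lemma 4.2 gives $H(t\Delta)\le2J(W)+3J(W^\star)<\varepsilon_0$, a contradiction. $\square$

## 5. Quantifying the Gain

### 5.1. A Change of Exponent

**Proposition 5.1 (constructive separation from coherence).** *For each $n\ge2$ there are two instances with $C=N=2$ and $T=\lambda=1$ that have the same teacher maps and logits on the pool. Both have $\kappa_{\rm patch}=\frac12$, $B_{\mathcal S}=B_z=2$ and $B_{\mathcal T}=1$.*

*(i) In the first, every admissible student satisfies $\mathcal R_P\le60J$. Whenever $8/n^3\le J\le1$, the right side of (3) is at least $2J^{1/3}$, for every choice of its analysis parameters.*

*(ii) In the second, for every $\varepsilon\in[8/n^3,1]$, some admissible student has $J\le\varepsilon$ and $\mathcal R_P\ge\varepsilon^{1/3}/223$.*

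*Construction.* Use heads $[w,-w]$, zero bias and envelope $2$. Put $\eta_i=i/n$ and
$$
u_i=\eta_i(1,1)+\sqrt{1-\eta_i^2}\,(1,-1).
$$
Let $u_i^\perp$ be a unit map orthogonal to $u_i$. In both instances the teacher is the student $[w^\star,-w^\star]$, and each real image has two equal patches.

- In the first, $D=2$, $\psi(x_i)=[u_i,u_i^\perp]$ and $w^\star=e_1$. The real feature is uniform on $\{e_1,e_2\}$.
- In the second, $D=n$, $\psi(x_i)=u_ie_i^\top$ and $w^\star=\mathbf 1$. The real feature is uniform on $\{e_i/\sqrt2\}_{i\le n}$.

The teacher maps on $x_i$ are $\pm u_i$, of coherence $\eta_i$. The stated constants follow directly.

*Proof.* (i) Write $w-w^\star=(\alpha,\zeta)$ and $d_i=\alpha\eta_i+\zeta\,\overline{u_i^\perp}$. Here $r=2$ and $4p_1p_2=\operatorname{sech}^2\eta_i\ge\frac25$, so
$$
H\ge\tfrac1{40}\mathbb E_Qd_i^2+\tfrac1{16}\zeta^2 .
$$
Since $\mathbb E_Q\eta_i^2\ge\frac13$, we have $\alpha^2\le6\mathbb E_Qd_i^2+6\zeta^2$. Hence $\|\Delta\|_P^2=\alpha^2+\zeta^2\le240H$, and Theorem 4.1(i) gives $\mathcal R_P\le60J$.

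The right side of (3) is at least $4(J/\eta_0^2+q_{\rm incoh})$, and $q_{\rm incoh}\ge\eta_0-1/n$. If $\eta_0\le J^{1/3}$, the first summand is at least $J^{1/3}$. Otherwise the second is at least $J^{1/3}/2$.

(ii) Let $k=\lfloor n\varepsilon^{1/3}\rfloor$. Set $w_i=2$ for $i\le k$ and $w_i=1$ otherwise. Then $\mathcal L=0$ and $\mathcal R_Q\le\frac12(k/n)^3\le\varepsilon$, whereas $\mathcal E=k/n\ge\varepsilon^{1/3}/2$. Apply (1) with $p_{\min}=(1+e^4)^{-1}$. $\square$

**Reading Proposition 5.1.** The second instance shows that coherence and $\kappa_{\rm patch}$ alone cannot give an exponent better than $1/3$ uniformly in $n$. The improvement requires information about how images share features, which $H$ records.

The gain can also remove a floor. In the first instance, take $n$ even and let half of the $\eta_i$ be $0$ and half be $1$. The proof of $\mathcal R_P\le60J$ is unchanged. Now $q_{\rm incoh}=\frac12$ for every $\eta_0$, so the right side of (3) is at least $2$ even at $J=0$.

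### 5.2. Perturbed Pools

**Setup.** Fix $W^\star$ with nonzero columns and arbitrary matrices $\Phi_i\in\mathbb R^{N\times D}$, with $D\ge2$. Let $\psi(x_i)=\Phi_i+\sigma G_i$, where $\sigma>0$ and the $G_i$ are independent standard Gaussian matrices. The teacher has logits $z^{W^\star}$, and each teacher map is an arbitrary positive multiple of $\psi w_c^\star$.

Take $\mathcal W=\mathbb R^{D\times C}$ and any constant envelope $B$ for which $W^\star$ is admissible. Put
$$
S_P=\|\mathbb E_P\bar\psi\bar\psi^\top\|_{\rm op},\qquad S_Q=\max_c\|\mathbb E_Q\,p_c\bar\psi\bar\psi^\top\|_{\rm op}.
$$
Write $y=z^{\mathcal T}-b$. Let $\kappa_{\rm sc}$, assumed finite, be the least constant such that
$$
\mathbb E_P|\Pi(a\odot y)|^2\le\kappa_{\rm sc}\,\mathbb E_Q\operatorname{Var}_p(a\odot y)\quad\text{for all }a\in\mathbb R^C .
$$
This shift factor involves only the teacher's logits and $C$ class scales.

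**Theorem 5.2 (perturbed pools are rigid).** *If $n(N-1)\ge16D$, then with probability at least $1-Ce^{-n(N-1)/50}$ every admissible student satisfies $\mathcal E(W)\le\kappa_0J(W)$, where*
$$
\kappa_0\le3(8+4r)\kappa_{\rm sc}+\frac{96\,CB^2}{\lambda\sigma^2}\big(S_P+\kappa_{\rm sc}S_Q\big).
$$

*Proof.* **Step 1: rotations.** Fix $c$ and put $k=n(N-1)$. Condition on the vectors $G_iw_c^\star$. They determine the projectors $\Gamma_c(x_i)$, which almost surely have rank $N-1$. The restrictions of the $G_i$ to $(w_c^\star)^\perp$ remain independent standard Gaussian matrices.

In Euclidean orthonormal bases, the operator $v\mapsto(\Gamma_c(x_i)\psi(x_i)v)_{i\le n}$ on $(w_c^\star)^\perp$ is therefore a $k\times(D-1)$ matrix $\Phi+\sigma G$, with $\Phi$ fixed and $G$ standard Gaussian. Projecting away from the column space of $\Phi$ leaves $\sigma$ times a standard Gaussian matrix with at least $k-D$ rows.

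For $k_1\ge k_2$, a standard Gaussian $k_1\times k_2$ matrix has least singular value at least $\sqrt{k_1}-\sqrt{k_2}-t$ with probability at least $1-e^{-t^2/2}$ [15]. Taking $t=\sqrt k/5$ shows that our operator has least singular value at least $\sigma\sqrt k/2$. A union bound over $c$ gives, with the stated probability,
$$
\mathbb E_Q\|\Gamma_c\psi v\|^2\ge\frac{\sigma^2k}{4nN}|v|^2\ge\frac{\sigma^2}8|v|^2\quad\text{for all }c\text{ and }v\perp w_c^\star.\tag{6}
$$

**Step 2: scales.** Write $\Delta_c=a_cw_c^\star+Z_c$ with $Z_c\perp w_c^\star$. Since $\Gamma_c\psi w_c^\star=0$, (6) gives
$$
\|Z\|_F^2\le\frac{32CB^2}{\lambda\sigma^2}H(\Delta).
$$
Also $\mathbb E_Q\operatorname{Var}_p(Z^\top\bar\psi)\le S_Q\|Z\|_F^2$ and $\|Z\|_P^2\le S_P\|Z\|_F^2$. Applying the triangle inequality under $P$ and then under $Q$ gives
$$
\|\Delta\|_P\le\sqrt{\kappa_{\rm sc}}\Big(\sqrt{(8+4r)H(\Delta)}+\sqrt{S_Q}\,\|Z\|_F\Big)+\sqrt{S_P}\,\|Z\|_F .
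$$
Squaring bounds $\kappa_0$. Finally $J(W^\star)=\mathcal E(W^\star)=0$, so Theorem 4.1(i) applies. $\square$

**Reading Theorem 5.2.** Once the total number of patches is a large enough multiple of $D+\log C$, SSD determines each class weight up to one scale, whatever the unperturbed pool. The KL loss then has to determine only $C$ scales, whereas the proof of (3) recovers $nC$ scales separately.

For example, suppose that $\mathbb E_Pyy^\top\preceq K\,\mathbb E_Qyy^\top$ and that the logit bound holds with $B_z\le T$. Then $\kappa_{\rm sc}\le e^2KC$, and (1) gives
$$
\mathcal R_P(W)=O\Big(K(1+r)+\frac{B^2\big(S_P+K\|\mathbb E_Q\bar\psi\bar\psi^\top\|_{\rm op}\big)}{\lambda\sigma^2}\Big)\,J(W).
$$
This bound has no floor and no explicit dependence on $C$, $N$, $D$ or $n$.

## 6. Conclusion

For linear-readout students, transfer under SSD is governed by the rigidity of the whole pool. This view strengthens the bound of [1], removes its coherence and readout terms, and characterizes the worst real-data logit error up to the factor $O((\beta+r)^2\log m)$. As in [1], the representation is fixed and the shift factor depends on the second moments of the real features. Optimality for the KL risk carries the additional factor $e^{4B_z/T}$. Removing that factor at low temperature, and allowing the representation to be trained, remain open.
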